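# A reduced-tree approach to the diameter of stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of edges needed to join two vertices of the feasible polyhedron of a multistage stochastic linear program with arbitrary real data. Let the event tree have $M$ nodes and $H$ stages, with at most $s$ variables at each node and $n$ variables overall. Under relatively complete recourse the diameter is at most $12^{sH}M$. For fixed $s$ this is linear in the size of the tree if the horizon is fixed, and polynomial for any horizon if every node before the last stage branches. These polyhedra therefore satisfy the polynomial Hirsch conjecture. For such branching trees we also obtain the bound $n^{O(\log^2 s)}$ under relatively complete recourse, and the bound $n^{O(\log s)}$ for the dual polyhedron when the recourse matrices have full row rank and define bounded decision sets. With no assumption on the recourse or on the tree, and $s$ fixed, we prove the bound $n^{O(\log n/\log\log n)}$. The paths need not be monotone in the objective.

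**Mathematics Subject Classification** 90C15 · 90C05 · 52B05

## 1 Introduction

A stochastic linear program becomes large through repetition. The model solved at one node of the event tree may be small, but there is a copy of it, with its own data, for every possible history. One would like the cost of moving between two solutions to reflect this structure.

Colombo, Gondzio and Grothey [8] exploit it in interior point methods: they solve the problem on a reduced tree and extend the solution to a starting point for the complete tree. Their point of comparison is the simplex method, for which warm starts work well in practice. For the simplex method, however, an earlier question arises. Is there a short sequence of edges from the starting vertex to the optimal one? For general linear programs this is the polynomial Hirsch conjecture. Small nodes do not make the question disappear, since eliminating variables along the tree produces high-dimensional polyhedra with unrestricted subdeterminants.

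We answer the question for problems with nodes of bounded size, a branching tree and relatively complete recourse. Every vertex turns out to be held in place by a small reduced tree. The other nodes can be switched to a fixed decision rule, after which the reduced tree can be dismantled one node at a time. Each step of the dismantling has only as many degrees of freedom as a single scenario.

The table lists our bounds. The tree has $M$ nodes and $H$ stages, and there are $n$ variables, at most $s$ of them at any node. A tree is *branching* if every node before stage $H$ has at least two children. No bound depends on the numerical data or requires nondegeneracy.

| Polyhedron | Assumptions | Diameter | Result |
|---|---|---|---|
| primal | relatively complete recourse | $12^{sH}M$ | Theorem 8 |
| primal | relatively complete recourse, branching tree | $n^{O(\log^2 s)}$ | Theorem 12 |
| dual | recourse matrices of full row rank with bounded decision sets, branching tree | $n^{O(\log s)}$ | Theorem 13 |
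| primal | $s\le(\log n)^{1-\varepsilon}$, with $\varepsilon>0$ fixed | $n^{O(\min\{H,\ \log n/\log\log n\})}$ | Theorem 14 |

These are statements about the existence of paths, and they do not provide a pivot rule. We also fall short of a polynomial bound for arbitrary trees and arbitrary recourse, where the last line is the best we can prove.

Section 2 introduces the model and the decision rule. Section 3 collects facts about edge paths and reviews earlier work. We construct the path in Sect. 4 and bound its length in Sect. 5. Section 6 treats larger nodes, the dual problem and general recourse, and Sect. 7 concludes.

## 2 Stochastic programming

### 2.1 Deterministic equivalent formulation

Let $\mathcal T$ be an event tree with root $1$, $M$ nodes, $N$ leaves (scenarios) and $H$ stages. We write $a(l)$ for the parent of node $l$, $\mathcal D^l$ for its set of children, and $\mathcal T_l$ for the subtree rooted at $l$. The feasible set of the deterministic equivalent [4] is the polyhedron $P$ defined by

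$$
W^1x^1=h^1,\qquad T^lx^{a(l)}+W^lx^l=h^l\quad(l\ne1),\qquad x\ge0. \tag{1}
$$

We abbreviate the equations as $Ax=b$ and assume that $P\neq\emptyset$. Node $l$ has $n_l$ variables, slacks included, where $1\le n_l\le s$ and $s\ge2$. We put $n=\sum_l n_l$. The matrices may differ from node to node. Probabilities and costs do not affect $P$.

All logarithms are to base 2. A branching tree satisfies $H\le1+\log N$ and $M<2N$.

For $x\in P$, define

$$
F(x)=\{x'\in P:\operatorname{supp}x'\subseteq\operatorname{supp}x\},\qquad
K(x)=\{\delta:A\delta=0,\ \operatorname{supp}\delta\subseteq\operatorname{supp}x\}.
$$

Then $F(x)$ is the smallest face containing $x$, and its affine hull is $x+K(x)$. In particular, $x$ is a vertex exactly when $K(x)=\{0\}$.

The problem has *relatively complete recourse* if, for each node $l$, any decisions that satisfy the constraints of all proper ancestors of $l$ can be completed by a decision $x^l$ that satisfies the constraints of $l$. This is the usual requirement that a decision which is feasible now cannot lead to infeasibility later.

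### 2.2 Passive decisions

We call a decision $x^l\ge0$ *basic* if the columns of $W^l$ in its support are linearly independent. We call it *passive* if it is the lexicographically smallest point of

$$
\{\xi\ge0:W^l\xi=W^lx^l\}.
$$

We apply the same words to the node taking the decision. The next lemma is a form of the basis decomposition of Walkup and Wets [20].

**Lemma 1** *(i) If the constraints of node $l$ are feasible for a given decision of its parent, exactly one of their solutions is passive.*

*(ii) A passive decision is basic.*

*(iii) If $x^l$ is passive, so is every $\xi\ge0$ with $\operatorname{supp}\xi\subseteq\operatorname{supp}x^l$.*

*Proof* The coordinates are bounded below, so minimising them in turn gives a unique point. This proves (i).

If $W^l\delta=0$ for some $\delta\ne0$ supported in $\operatorname{supp}x^l$, then for small $\epsilon>0$ one of $x^l\pm\epsilon\delta$ is feasible and lexicographically smaller than $x^l$. This proves (ii).

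For (iii), suppose that $\xi'\ge0$ is lexicographically smaller than $\xi$ and $W^l\xi'=W^l\xi$. Then $x^l+\epsilon(\xi'-\xi)$ is nonnegative for small $\epsilon>0$, which contradicts the passivity of $x^l$. □

Under relatively complete recourse, feasible decisions on a set of nodes closed under taking ancestors have a unique *passive completion* to a point of $P$. The point $x^*$ at which all nodes are passive is a vertex: by (ii), any $\delta\in K(x^*)$ vanishes stage by stage.

## 3 Edge paths in polyhedra

The diameter of a pointed polyhedron is the diameter of the graph formed by its vertices and bounded edges. Let $\Delta(k,\nu)$ be the largest diameter of a pointed polyhedron of dimension at most $k$ with at most $\nu$ facets. Kalai and Kleitman [13] (see also [19]) proved that, for $k\ge1$ and $\nu\ge2$,

$$
\Delta(k,\nu)\le\Delta(k-1,\nu-1)+2\Delta(k,\lfloor\nu/2\rfloor)+2. \tag{2}
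$$

We use the following standard solution of this recurrence.

**Lemma 2** *For $\nu\ge2$ and $j=\lceil\log\nu\rceil$,*

$$
\Delta(k,\nu)\le4\nu\binom{k+j}{j}\le\nu^{O(\log(2+k/\log\nu))}. \tag{3}
$$

*Proof* Put $g(k,j)=2^{-j}(\Delta(k,2^j)+2)$. Then $g(0,j)\le2$ and $g(k,0)=2$, while (2) gives $g(k,j)\le g(k-1,j)+g(k,j-1)$. Hence $g(k,j)\le2\binom{k+j}{j}$. Finally, $\binom{k+j}{j}\le(e(1+k/j))^j$. □

Faces of logarithmic dimension thus have polynomial diameter, and it is enough to travel through such faces.

**Lemma 3** *Suppose that two vertices of a pointed polyhedron with at most $\nu$ facets are joined by a polygonal path of $q$ segments, each contained in a face of dimension at most $k$. Then they are joined by at most $q\Delta(k,\nu)$ edges.*

*Proof* Replace each breakpoint by a vertex of the smallest face containing it. Consecutive vertices obtained in this way lie in a common face of dimension at most $k$. □

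### 3.1 Literature review

Santos [18] disproved the Hirsch conjecture for polytopes. For dimension $k$ and $\nu$ facets, the general upper bounds are of two kinds. The bound $\nu^{O(\log k)}$ is due to Kalai and Kleitman [13] and was sharpened by Todd [19]. The bound $O(2^k\nu)$ is due to Larman [15] and was sharpened by Barnette [2]. For (1), whose dimension may be proportional to $n$, these give $n^{O(\log n)}$.

Polynomial bounds are known for $0/1$ polytopes [16], for totally unimodular matrices [11] and for integer matrices with small subdeterminants [6]. Adiprasito and Benedetti [1] proved the Hirsch bound for normal flag complexes, and complexes close to these are studied in [3, 14]. These hypotheses restrict the coefficients or the minimal sets of facets with empty intersection. In (1) the coefficients are arbitrary, and these sets can grow with the tree.

The closest work on block structure that we know is that of Borgwardt, Grewe and Lee [7], who bound the diameter of a parallel or series connection of two polyhedra. An event tree joins an unbounded number of blocks, each through several variables.

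Natura [17] has proved a polynomial bound on the circuit diameter, and interior point methods solve problems of small treewidth in nearly linear time [10]. In both cases the steps may pass through the interior. Black and Xue [5] show that the coherent paths used by shadow vertex arguments cannot establish the polynomial Hirsch conjecture in general.

Two of our ingredients adapt known ideas. Lemma 4 is a multistage version of the observation behind generalised upper bounding [9], that only a few blocks of a basic solution are exceptional. Lemma 7 adapts the induction of Larman and Barnette, in the spirit of [12, 14], from the facets of a polyhedron to convex pieces of a subdivision.

## 4 A reduced-tree edge path

In this section and the next we assume relatively complete recourse. We join an arbitrary vertex $u$ to the passive vertex $x^*$ by the steps of Algorithm 1.

---

**Algorithm 1** Reduced-tree edge path

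**Require:** A vertex $u$ of $P$.

1. Find a reduced tree $\mathcal T_R$ whose constraints and supports alone determine the decisions of $u$ on it.
2. Keeping these decisions fixed, recursively make every subtree outside $\mathcal T_R$ passive.
3. Make the nodes of $\mathcal T_R$ passive one at a time, in depth-first postorder.

---

### 4.1 Reduced tree generation

Let $\delta$ be a vector defined on some of the nodes. We say that it *conforms* to $u$ if $\operatorname{supp}\delta^l\subseteq\operatorname{supp}u^l$ at each of these nodes. The *homogeneous equations* of a node are its equations in (1) with zero right-hand side.

**Lemma 4** *There is a subtree $\mathcal T_R$, containing the root and having at most $(s+1)^{H-1}$ nodes, such that zero is the only conforming solution of the homogeneous equations of $\mathcal T_R$.*

*Proof* For $c\in\mathcal D^l$, let $E_c\subseteq\mathbb R^{n_l}$ be the subspace of those $\delta^l$ for which the homogeneous equations of all nodes of $\mathcal T_c$ have a conforming solution on $\mathcal T_c$. An intersection of subspaces of $\mathbb R^{n_l}$ equals the intersection of at most $n_l$ of them. We can therefore choose $C_l\subseteq\mathcal D^l$ with

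$$
|C_l|\le s,\qquad\bigcap_{c\in C_l}E_c=\bigcap_{c\in\mathcal D^l}E_c. \tag{4}
$$

Let $\mathcal T_R$ consist of the nodes reached from the root through chosen children. It has at most $1+s+\dots+s^{H-1}\le(s+1)^{H-1}$ nodes.

Let $\delta$ be a conforming solution of the homogeneous equations of $\mathcal T_R$. We extend it to the complete tree, working backwards through the stages. Suppose that $l\in\mathcal T_R$ and that $\delta$ has been extended to $\mathcal T_c$ for each $c\in C_l$. Then $\delta^l\in E_c$ for these children. By (4) the same holds for all children, so $\delta$ extends to their subtrees too. The final extension belongs to $K(u)=\{0\}$. □

It follows that

$$
\{x\in P:\operatorname{supp}x^l\subseteq\operatorname{supp}u^l,\ l\in\mathcal T_R\}
=\{x\in P:x^l=u^l,\ l\in\mathcal T_R\}. \tag{5}
$$

The left-hand side is a face of $P$. The right-hand side is a product with one factor for each maximal subtree outside $\mathcal T_R$. Each factor is a problem of the form (1), with relatively complete recourse and at most $H-1$ stages.

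Step 2 treats the factors one after another, and so moves along edges of $P$. It ends at a vertex $z_0$, the passive completion of the decisions of $u$ on $\mathcal T_R$.

### 4.2 Construction of the intermediate points

List the nodes of $\mathcal T_R$ as $l_1,\dots,l_r$ in depth-first postorder, and put

$$
\mathcal U_i=(\mathcal T\setminus\mathcal T_R)\cup\{l_1,\dots,l_i\}.
$$

This set is closed under taking descendants. Let $z_i$ be the point of $P$ that agrees with $u$ outside $\mathcal U_i$ and is passive on $\mathcal U_i$. Then $z_r=x^*$. The points $z_1,\dots,z_{r-1}$ need not be vertices.

At step $i$ the nodes fall into three groups:

- the passive nodes $\mathcal U_{i-1}$;
- the path $\Pi_i$ from the root to $l_i$;
- the set $\Phi_i$ of the remaining nodes of $\mathcal T_R$.

By the depth-first ordering, if a node belongs to $\Phi_i$ then so do all its children in $\mathcal T_R$. Define

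$$
\Sigma_i=\{x\in P:\ x^l\text{ is passive for }l\in\mathcal U_{i-1},\ \ \operatorname{supp}x^l\subseteq\operatorname{supp}u^l\text{ for }l\in\Phi_i\}.
$$

This set contains $z_{i-1}$ and $z_i$. By Lemma 1(iii) it is a union of faces of $P$. Step $i$ will use only edges contained in $\Sigma_i$.

## 5 Analysis of the edge path

We fix $i$ and write $\Sigma,\Pi,\Phi,\mathcal U$ for $\Sigma_i,\Pi_i,\Phi_i,\mathcal U_{i-1}$. Let $\pi$ be the projection onto the variables of $\Pi\cup\Phi$. Although $\Sigma$ is not convex in general, it is a copy of a convex set of small dimension.

**Lemma 5** *The map $\pi$ is a bijection from $\Sigma$ to a polyhedron $Z$ of dimension at most $sH$.*

*Proof* Let $Z$ be defined by the constraints of the nodes in $\Pi\cup\Phi$, together with the support restrictions on $\Phi$. Passive completion is the inverse of $\pi$.

Suppose that two points of $Z$ agree on $\Pi$, and extend their difference by zero to the rest of $\mathcal T_R$. The resulting vector conforms to $u$ and satisfies the homogeneous equations of $\Pi\cup\Phi$. It also satisfies those of $\mathcal T_R\cap\mathcal U$, because no node of this set has its parent in $\Phi$. By Lemma 4 it is zero. Thus a point of $Z$ is determined by its at most $sH$ coordinates on $\Pi$. □

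### 5.1 Walls

The faces in $\Sigma$ subdivide $Z$. Their number may be of order $M^{\dim Z}$ or more, so counting them is not enough. We describe the subdivision by a much smaller family of sets, which we call *walls*. They are of two types.

(a) For a variable $x_j$ of a node in $\Pi\cup\Phi$, the set $\{x\in\Sigma:x_j=0\}$ is a wall.

(b) For $l\in\mathcal U$, let $m_1,\dots,m_q=l$ be the nodes of $\mathcal U$ on the path from the root to $l$. For each $t$, let $J_t$ be the support of some passive decision of node $m_t$. Then the following set is a wall:

$$
\{x\in\Sigma:\operatorname{supp}x^{m_t}\subseteq J_t,\ t=1,\dots,q\}.
$$

Each node gives rise to at most $2^{sH}$ walls, so there are at most $2^{sH}M$ in all.

Every wall $G$ is a union of faces of $P$, and $\pi(G)$ is convex. Convexity is clear for type (a). For type (b), consider the polyhedron of all points of $Z$ together with feasible decisions at $m_1,\dots,m_q$ supported in $J_1,\dots,J_q$. These decisions are passive by Lemma 1(iii), and their passive completion lies in $G$. Hence $\pi(G)$ is a projection of this polyhedron.

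Because $\pi$ is injective on $\Sigma$, any intersection of walls is also a union of faces with a convex image.

**Lemma 6** *For $x\in\Sigma$, the affine space*

$$
L(x)=\operatorname{aff}Z\ \cap\bigcap_{\text{walls }G\ni x}\operatorname{aff}\pi(G)
$$

*has dimension at most $\dim F(x)$.*

*Proof* Let $\zeta\in L(x)$. It satisfies the equations of $\Pi\cup\Phi$, and the walls of type (a) show that it vanishes wherever $\pi(x)$ does.

For $l\in\mathcal U$, take the wall $G$ of type (b) with $J_t=\operatorname{supp}x^{m_t}$. Write $\zeta$ as an affine combination of points of $\pi(G)$. The same combination of their preimages gives vectors at $m_1,\dots,m_q$, possibly with negative entries. These vectors are supported in $J_1,\dots,J_q$ and, together with $\zeta$, satisfy the equations of their nodes.

By Lemma 1(ii), the vectors are uniquely determined by $\zeta$. Those obtained for different $l$ therefore agree on common nodes. Together they extend $\zeta$ to a solution of $A\xi=b$ with $\operatorname{supp}\xi\subseteq\operatorname{supp}x$. Hence $L(x)\subseteq\pi(x+K(x))$. □

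**Lemma 7** *Any two vertices of $P$ in $\Sigma$ are joined by at most $6^{sH}M/3$ edges.*

*Proof* Let $C$ be $\Sigma$ or a nonempty intersection of walls, and write $\dim C$ for $\dim\pi(C)$.

The graph formed by the vertices and edges of $P$ in $C$ is connected. Indeed, the images of the faces in $C$ are finitely many closed sets covering the convex set $\pi(C)$. If two images meet, then the faces themselves meet and share a vertex. The graph of each face is connected.

Say that a wall $G$ *cuts* $C$ if

$$
G\cap C\ne\emptyset\qquad\text{and}\qquad\pi(C)\not\subseteq\operatorname{aff}\pi(G).
$$

In this case $\dim(C\cap G)<\dim C$. Let $w(C)$ be the number of walls that cut $C$. If $x\in C$ and $\dim F(x)<\dim C$, then Lemma 6 gives $\pi(C)\not\subseteq L(x)$. Therefore

$$
x\in C,\ \ \dim F(x)<\dim C\quad\Longrightarrow\quad F(x)\text{ lies in a wall that cuts }C. \tag{6}
$$

We prove by induction on $k\ge1$ that, if $\dim C\le k$, any two vertices in $C$ are joined by at most $3^{k-1}w(C)$ edges in $C$.

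There is nothing to prove if $\dim C=0$. If $\dim C=1$, every cutting wall meets $C$ in a single point. By (6) there are then at most $w(C)$ vertices in $C$, and the claim follows from connectedness.

Let $\dim C\ge2$, and let $v,v'$ be distinct vertices in $C$. By (6), each edge in $C$ lies in a cutting wall. Hence there are cutting walls $G_1,\dots,G_q$ such that the sets $C_t=C\cap G_t$ satisfy

$$
v\in C_1,\qquad v'\in C_q,\qquad C_t\cap C_{t+1}\ne\emptyset\quad(t<q).
$$

Choose them with $q$ as small as possible.

A wall that cuts some $C_t$ also cuts $C$. It cannot meet two sets $C_t,C_{t'}$ with $t'\ge t+3$, since it could then replace $G_{t+1},\dots,G_{t'-1}$ and shorten the sequence. Consequently

$$
\sum_{t=1}^q w(C_t)\le3w(C).
$$

Each set $C_t\cap C_{t+1}$ is a nonempty union of faces, so it contains a vertex. Applying the induction hypothesis within each $C_t$, we join $v$ to $v'$ by at most $3^{k-2}\sum_t w(C_t)\le3^{k-1}w(C)$ edges.

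It remains to take $C=\Sigma$ and $k=sH$, and to use $w(\Sigma)\le2^{sH}M$. □

### 5.2 Length of the path

**Theorem 8** *If (1) has relatively complete recourse, then*

$$
\operatorname{diam}P\le12^{sH}M.
$$

*If, in addition, every node before stage $H$ has at least $\beta\ge2$ children, then*

$$
\operatorname{diam}P\le2\cdot12^s\,N^{1+s\log12/\log\beta}.
$$

*Proof* We show by induction on $H$ that every vertex $u$ is within $12^{sH}M/2$ edges of $x^*$.

Step 2 of Algorithm 1 is empty if $H=1$. Otherwise, by (5) and the induction hypothesis, it takes at most $12^{s(H-1)}M/2\le12^{sH}M/24$ edges.

For step 3, choose a vertex $v_i$ of $F(z_i)$ for each $i$. Then $v_0=z_0$ and $v_r=x^*$, and both $v_{i-1}$ and $v_i$ belong to $\Sigma_i$. By Lemma 4,

$$
r\le(s+1)^{H-1}\le2^{sH}/2.
$$

Lemma 7 therefore bounds the length of step 3 by $12^{sH}M/6$. Since $1/24+1/6<1/2$, the induction is complete. Joining two vertices through $x^*$ gives the first bound.

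The second bound follows from $N\ge\beta^{H-1}$ and $M<2N$. □

For fixed $s$ and $H\ge2$, the linear dependence on $M$ is best possible. With $T^l=0$ and the constraint $x^l_1+x^l_2=1$ at every node, $P$ is a cube of diameter $M$.

The theorem also covers some problems that lack relatively complete recourse as formulated. Adding a valid inequality and its slack to a node changes $P$ only by an affine isomorphism. If $q$ feasibility cuts per node restore relatively complete recourse, the theorem therefore applies with $s+q$ in place of $s$. In particular, suppose that each node influences its children through a single scalar, such as an inventory level. The values of this scalar that admit a feasible continuation form an interval, so $q=2$ always suffices.

## 6 Larger nodes, the dual problem and general recourse

We now use Lemma 3 in place of walls. This loses the linear dependence on $M$, but improves the dependence on $s$ and applies more widely.

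Consider a parametric system

$$
Q(\tau)=\{x\ge0:Bx=f+\tau f'\},\qquad\tau_0\le\tau\le\tau_1, \tag{7}
$$

where $\tau_0<\tau_1$. A *walk* is a polygonal path in $(\tau,x)$ along which $\tau$ goes from $\tau_0$ to $\tau_1$, and whose segments are of two kinds:

- on an *advancing* segment, $\tau$ increases and $x$ is always a vertex of $Q(\tau)$;
- on a *resting* segment, $\tau$ is constant and $x$ traverses an edge of $Q(\tau)$.

Put $\Lambda(k,\nu)=(\Delta(k+1,\nu+2)+1)^2$.

**Lemma 9** *Suppose that $B$ has at most $\nu$ columns and $\dim\ker B\le k$. Then any vertex of $Q(\tau_0)$ is joined to any vertex of $Q(\tau_1)$ by a walk with at most $\Lambda(k,\nu)$ segments.*

*Proof* Write $\Delta=\Delta(k+1,\nu+2)$. The pairs $(\tau,x)$ satisfying (7) form a pointed polyhedron of dimension at most $k+1$ with at most $\nu+2$ facets. The two given points are vertices of it, so they are joined by at most $\Delta$ edges.

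Retain the portions of this path on which $\tau$ rises above all its earlier values. They form at most $\Delta$ segments whose $\tau$-intervals cover $[\tau_0,\tau_1]$ consecutively. These segments are advancing, because an edge on which $\tau$ varies meets each level of $\tau$ in its range in a vertex of $Q(\tau)$.

At each of the at most $\Delta+1$ junctions, including the two ends, insert a path of at most $\Delta$ edges of $Q(\tau)$. The total is at most $\Delta+(\Delta+1)\Delta\le(\Delta+1)^2$. □

We shall *merge* polygonal paths that involve disjoint sets of variables and share a nondecreasing parameter $\tau$. To do so, we advance $\tau$ in all of them together. Whenever some have a stretch on which $\tau$ is constant, we traverse these stretches one path at a time while the others wait. The result has no more segments than the original paths have in total. A waiting path is always at one of its ends or on a segment where $\tau$ increases.

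### 6.1 Larger nodes

Let $\lambda=\Lambda(s,s)$, so that $\lambda\le2^{O(\log^2s)}$ by (3). Let $M_l$ and $H_l$ be the numbers of nodes and stages of $\mathcal T_l$. We assume relatively complete recourse throughout this subsection.

**Lemma 10** *Let the decisions on the path from the root to $l$ be affine functions of $\tau\in[0,1]$ that satisfy the constraints of this path. Then the descendants of $l$ can accompany them along a feasible polygonal path, with $\tau$ nondecreasing and at most $M_l\lambda^{H_l-1}$ segments, such that:*

*(i) all proper descendants of $l$ are passive at both ends;*

*(ii) they are all basic on every segment where $\tau$ increases;*

*(iii) at every point, those that are not basic lie on a single path starting at $l$.*

*Proof* For a leaf, one segment suffices. Otherwise, let $c$ be a child of $l$. Its constraints form a system (7) that is feasible for all $\tau\in[0,1]$. Lemma 9 gives a walk for $x^c$, with at most $\lambda$ segments, between its passive decisions at $\tau=0$ and $\tau=1$.

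On each segment of this walk, the decisions on the path from the root to $c$ move affinely. Apply the induction hypothesis for $c$ to each segment. By (i), the resulting paths fit together, and they have at most $M_c\lambda^{H_l-1}$ segments in all. Where $\tau$ increases, $c$ and all its descendants are basic. Elsewhere, the nodes of $\mathcal T_c$ that are not basic lie on a single path starting at $c$.

Now merge these paths over the children $c$. All nodes of a waiting subtree are basic, so (i)–(iii) hold. □

**Lemma 11** *Every vertex $u$ is joined to $x^*$ by a polygonal path of at most $M^2\lambda^H$ segments, each contained in a face of dimension at most $sH$.*

*Proof* Define $z_0=u,\dots,z_M=x^*$ as in Sect. 4.2, using the complete tree in place of $\mathcal T_R$. To pass from $z_{i-1}$ to $z_i$, move the decision of $l_i$ along the segment from $u^{l_i}$ to its passive decision. Let its descendants follow by Lemma 10, and keep all other decisions fixed. The total number of segments is at most $M^2\lambda^H$.

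Let $x$ be the midpoint of one of these segments, so that $F(x)$ contains the segment. Choose a path $\Pi$ from the root to a leaf that contains $l_i$ and all its descendants that are not basic at $x$. Suppose that $\delta\in K(x)$ vanishes on $\Pi$.

Each maximal subtree outside $\Pi$ either consists of basic nodes or still carries the decisions of $u$. In the first case, $\delta$ vanishes on it stage by stage. In the second, the restriction of $\delta$ to the subtree, extended by zero, belongs to $K(u)=\{0\}$. Hence $\delta=0$, which shows that $\dim K(x)\le sH$. □

**Theorem 12** *If (1) has relatively complete recourse, then*

$$
\operatorname{diam}P\le2M^2\lambda^H\Delta(sH,n).
$$

*If, in addition, the tree is branching, then $\operatorname{diam}P\le n^{O(\log^2s)}$.*

*Proof* The first bound follows from Lemmas 3 and 11. For a branching tree $H\le1+\log n$. Thus $\lambda^H\le n^{O(\log^2s)}$, and (3) gives $\Delta(sH,n)\le n^{O(\log s)}$. □

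The exponent in the general bound $n^{O(\log n)}$ is thus replaced by one that depends only on the size of a node.

### 6.2 The dual problem

Let $g^l$ be the objective vector of node $l$, including its probability. The dual polyhedron $D$ is defined by

$$
(W^l)^\top y^l+\sum_{c\in\mathcal D^l}(T^c)^\top y^c\le g^l,\qquad l\in\mathcal T. \tag{8}
$$

Here a node responds to its children, so a change propagates along one path only.

**Theorem 13** *Suppose that every $W^l$ has full row rank and that $\{\xi\ge0:W^l\xi=0\}=\{0\}$. Then*

$$
\operatorname{diam}D\le2M\Delta(2sH,n).
$$

*If, in addition, the tree is branching, then $\operatorname{diam}D\le n^{O(\log s)}$.*

*Proof* By Gordan's theorem and the rank assumption, the polyhedron $\{\eta:(W^l)^\top\eta\le g\}$ is nonempty and pointed for every $g$. Select one of its vertices for each $l$ and $g$. Call node $l$ passive if $y^l$ is the selected vertex for the right-hand side determined by its children in (8). Working upwards from the leaves shows that there is a unique point $y^*$ at which all nodes are passive, and that it is a vertex of $D$.

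Let $u$ be any vertex of $D$. List the nodes $l_1,\dots,l_M$ in depth-first preorder. Let $y_i$ be passive at $l_1,\dots,l_i$ and agree with $u$ elsewhere. The remaining nodes form a set closed under taking descendants, so $y_i\in D$. We have $y_0=u$ and $y_M=y^*$.

The points $y_{i-1}$ and $y_i$ differ only on the path $\Pi$ from the root to $l_i$. Each maximal subtree outside $\Pi$ is either entirely passive or still carries the values of $u$. Let $F$ be the face defined by those inequalities of nodes outside $\Pi$ that are tight at $y_i$. It contains both points.

Let $\delta$ be a direction in the affine hull of $F$. It vanishes on the passive subtrees outside $\Pi$, by induction from the leaves. Suppose also that

$$
\delta^l=0,\qquad\sum_{c\in\mathcal D^l}(T^c)^\top\delta^c=0,\qquad l\in\Pi. \tag{9}
$$

Then $\delta$ leaves the left-hand sides of (8) unchanged on $\Pi$ and on the passive subtrees. On the other subtrees it preserves all inequalities that are tight at $u$. Since $u$ is a vertex, $\delta=0$.

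There are at most $2sH$ scalar equations in (9), so $\dim F\le2sH$. Lemma 3 now joins $u$ to $y^*$ by at most $M\Delta(2sH,n)$ edges. The last assertion follows from (3). □

### 6.3 General recourse and general trees

Without relatively complete recourse, the passive completion may not exist. We rely instead on convexity, interpolating the decisions at a small set of nodes that separates the tree.

**Theorem 14** *For every problem (1) and every integer $\rho\ge2$,*

$$
\operatorname{diam}P\le M\cdot\min\left\{\Lambda(s,n)^H,\ \Lambda(s\rho,n)^{1+\lfloor\log M/\log\rho\rfloor}\right\}. \tag{10}
$$

*In particular, if $s\le(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then*

$$
\operatorname{diam}P\le n^{O(\min\{H,\ \log n/\log\log n\})}.
$$

*Proof* Consider a system (7) with at most $n$ variables, grouped into the nodes of a tree with $M'$ nodes, such that each equation involves at most one node or two adjacent nodes. Suppose that the tree can be removed in $\ell$ rounds, where a round deletes from every remaining component a nonempty set of nodes carrying at most $k$ variables.

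We claim that any vertices $v_0\in Q(\tau_0)$ and $v_1\in Q(\tau_1)$ are joined by a walk of at most $M'\Lambda^\ell$ segments, where $\Lambda=\Lambda(k,n)$. We use induction on $\ell$.

Let $S$ be the set deleted in the first round, and interpolate $x_S$ linearly between its values at $v_0$ and $v_1$. Equations involving only $S$ remain satisfied. The others split into independent parametric systems, one for each remaining component. The restrictions of $v_0$ and $v_1$ are vertices of these systems, since their supports consist of independent columns.

Merge the walks given by the induction hypothesis, or use a single segment if no component remains. This gives a feasible polygonal path with at most $M'\Lambda^{\ell-1}$ segments. We next convert it into a walk.

At each breakpoint $(\tau,x)$, choose a vertex of $Q(\tau)$ whose support is contained in that of $x$. At the two ends, these vertices are $v_0$ and $v_1$. Consider one segment, let $J$ be the support of its midpoint, and let $B_J$ consist of the corresponding columns of $B$. Both vertices chosen for the segment are supported in $J$. There are two cases.

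- If $\tau$ increases, every component is at a vertex. A vector in $\ker B_J$ is therefore determined by its entries on $S$, and $\dim\ker B_J\le k$. Lemma 9, applied to $B_J$, joins the chosen vertices by a walk of at most $\Lambda$ segments. Restricting the support defines a face, so this is also a walk for the whole system.
- If $\tau$ is constant, one component is on an edge and all others are at vertices. Thus $\dim\ker B_J\le k+1$. The chosen vertices are joined by at most $\Delta(k+1,n)\le\Lambda$ edges of $Q(\tau)$.

This proves the claim. Apply it to $Q(\tau)=P$ for all $\tau$. On an advancing segment $x$ is then constant, because $P$ has finitely many vertices. The resting segments form an edge path in $P$.

Deleting the root of every component in each round gives $k=s$ and $\ell=H$, and hence the first term of (10).

For the second term, consider a component with $M'$ nodes. Repeatedly delete a deepest node whose current subtree has more than $M'/\rho$ nodes, and set that subtree aside. At least one and fewer than $\rho$ nodes are deleted, and all resulting components have at most $M'/\rho$ nodes. We may therefore take $k=s\rho$ and $\ell=1+\lfloor\log M/\log\rho\rfloor$.

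Finally, suppose that $s\le(\log n)^{1-\varepsilon}$ and that $n$ is large. Take $\rho=\lfloor(\log n)/s\rfloor\ge(\log n)^\varepsilon/2$. Both values of $\Lambda$ in (10) are then $n^{O(1)}$ by (3). □

The last bound is not specific to stochastic programming. Take any system $Ax=b$, $x\ge0$, and join two variables whenever they appear in a common equation. If this graph has bounded treewidth, the system can be put in the form (1) by giving each bag of a tree decomposition its own copies of its variables. The new polyhedron is affinely isomorphic to the original one and has $O(n)$ variables. Every such system therefore has diameter $n^{O(\log n/\log\log n)}$.

## 7 Conclusions

We have proved a polynomial diameter bound, valid for arbitrary real data, for multistage stochastic linear programs with nodes of bounded size, a branching event tree and relatively complete recourse. For a fixed horizon the bound is linear in the number of scenarios, which is the best possible order. The proof rests on two facts: a small reduced tree holds any vertex in place, and once the other nodes follow a fixed rule, the remaining motion has the dimension of a single scenario. The dual polyhedron also has polynomial diameter for such nodes and trees, provided the recourse matrices have full row rank and define bounded decision sets.

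Two questions remain open. The first is whether bounded node size alone implies a polynomial diameter; Theorem 14 lowers the exponent to $O(\log n/\log\log n)$ but does not make it constant. The second is whether the paths can be made monotone in the objective. This would be needed to turn a reduced-tree starting basis into a polynomial guarantee for the simplex method.
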